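# Sharp Limits on Penalty Growth in Nonconvex ADMM With Two Dual Variables for Low-Rank Matrix Recovery Without False Outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*— The alternating direction method of multipliers (ADMM) with two dual variables of Zhang *et al.* has two penalty parameters, μ for the splitting constraints and γ for the data fit. Both are multiplied by a factor α at every iteration. This article asks how large α can be if the method is to find the true low-rank and sparse matrices. We study robust matrix completion with zero initialization and uncapped penalties, and put q = γ/μ. For the L₁, minimax concave (MCP), and smoothly clipped absolute deviation (SCAD) penalties, the critical factor is 1 + min{q, 1/q}. Below it, the iterates converge linearly to the ground truth, never exceed its rank, and never flag an uncorrupted entry. This requires incoherence, few corrupted or missing entries per row and column, a suitable regularization weight, and initial thresholds that are not too small. The constants depend on q, α, and, if q > 3/5, the condition number. Above the critical factor, recovery in this sense fails on uncorrupted rank-one data, however small the initial penalties are. For α > 1 + q, the limit itself is wrong. The recovery theorem covers all pairs of concave penalties with balanced thresholds, and we also find the critical factor for the Lₚ penalty.**

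***Index Terms*— Continuation, convergence analysis, exact recovery, low-rank matrix recovery, nonconvex ADMM.**

## I. Introduction

Robust matrix completion splits a partially observed matrix $\mathbf D$ into a low-rank part and sparse outliers. Zhang *et al.* [1] treat it through the model

$$
\min\ \sum_i f(\sigma_i(\mathbf X))+\sum_{(i,j)\in\Omega}g(|\mathbf Y_{ij}|)+\frac\gamma2\|P_\Omega(\mathbf Z+\mathbf E)-\mathbf D\|_F^2\quad\text{s.t. }\mathbf Z=\mathbf X,\ \mathbf E=\mathbf Y, \tag{1}
$$

where $f$ and $g$ are concave penalties. Their ADMM has one dual variable for each constraint. Their implementation multiplies both $\gamma$ and the ADMM penalty $\mu$ by the same factor $\alpha>1$ until a large cap is reached. They report that a larger $\alpha$ gains speed and loses quality. We ask exactly how large $\alpha$ can be, and how this depends on $q=\gamma/\mu$.

Earlier work falls into two groups (see Table I).

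1) *Convergence of splitting methods.* Nonconvex ADMM is known to reach stationary points [1]–[4], but these results do not say which point is reached. For convex robust principal component analysis, optimality is proved in [5] when $\sum_k1/\mu_k=\infty$, which excludes geometric growth. Under geometric growth, [6] proves that residuals and successive differences vanish.

2) *Recovery of the ground truth.* Convex programs recover incoherent matrices from errors and erasures [7], [8]. Recovery is also known for alternating projections [9], for proximal gradient steps with weakly convex penalties [10], and for projected gradient steps with Lipschitz thresholding [11]. The last of these allows sparse random sampling, which we do not treat. These iterations have no dual variables.

**TABLE I.** Related guarantees

| Work | Parameter schedule | Rank as input | Conclusion |
|---|---|---|---|
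| [1]–[4] | fixed or capped penalty | no | stationary point |
| [5] | $\sum_k 1/\mu_k=\infty$ | no | convex minimizer |
| [6] | geometric | no | vanishing residuals |
| [9], [11] | decreasing thresholds | yes | ground truth |
| this work | geometric, sharp range | no | ground truth |

To our knowledge, neither a recovery guarantee nor a critical growth factor was known for the method of [1]. We borrow from [9] the strategy of keeping the outlier estimate inside the true support by an entrywise induction. Proposition 2 uses the classical circle criterion (see [12] for such arguments in optimization).

### A. Notations

The symbols $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the spectral (or Euclidean) norm and the largest absolute entry. The all-ones $n\times n$ matrix is $\mathbf J$. A sequence $(\mathbf U_k)_{k\ge0}$ is identified with the formal series $\mathbf U=\sum_k\mathbf U_k\zeta^k$. Inside a series identity, a fixed matrix is a series of degree zero.

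### B. Contributions

1) We find a quadratic polynomial whose smallest zero limits how fast the proximal thresholds may decay. Below this limit, and under A1–A3 of Section II, we prove linear convergence to the ground truth. The proximal maps may be discontinuous.

2) We prove that the limit is sharp for recovery without false outliers. For $L_1$, MCP, and SCAD, it gives the critical factor
$$\alpha^*(q)=1+\min\{q,1/q\}.$$
Thus $\gamma=\mu$ is the best ratio, and the penalties can at most be doubled.

3) For these penalties, we exhibit two kinds of failure. For $\alpha>1+q$, the iterates converge to a wrong decomposition. For $1+1/q<\alpha<1+q$, false outliers can return infinitely often.

*Outline:* Section II states the algorithm and assumptions. Section III proves recovery and its converse. Section IV treats concrete penalties, and Section V concludes.

## II. Problem Formulation

Let $\mathbf D=P_\Omega(\mathbf Z_\star+\mathbf E_\star)$, with $\mathbf E_\star$ supported in $\Omega$. The matrix $\mathbf Z_\star$ has rank $r\geq1$ and nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$. Let $\mathbf P,\mathbf Q$ be the orthogonal projectors onto its column and row spaces, and let $\nu$ be the largest diagonal entry of either. Let $d\ge1$ bound the number of elements of $S=\operatorname{supp}\mathbf E_\star\cup\Omega^c$ in each row and column.

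**Algorithm 1.** Set $\mu_k=\mu_0\alpha^k$ and $\gamma_k=q\mu_k$, and set all variables with index $-1$ to zero. For $k\ge0$:

1. Put $\mathbf M_k=\mathbf Z_{k-1}+\Lambda_{1,k-1}/\mu_k$ and $\mathbf N_k=\mathbf E_{k-1}+\Lambda_{2,k-1}/\mu_k$.
2. Obtain $\mathbf X_k$ by applying the proximal map of $f/\mu_k$ to the singular values of $\mathbf M_k$ [13]. Obtain $\mathbf Y_k$ by applying that of $g(|\cdot|)/\mu_k$ to the entries of $\mathbf N_k$.
3. Update

$$
\begin{aligned}
\mathbf Z_k&=\arg\min_{\mathbf Z}\|\mathbf Z-\mathbf X_k+\Lambda_{1,k-1}/\mu_k\|_F^2+q\|P_\Omega(\mathbf Z+\mathbf E_{k-1})-\mathbf D\|_F^2,\\
\mathbf E_k&=\arg\min_{\mathbf E}\|\mathbf E-\mathbf Y_k+\Lambda_{2,k-1}/\mu_k\|_F^2+q\|P_\Omega(\mathbf Z_k+\mathbf E)-\mathbf D\|_F^2,\\
\Lambda_{1,k}&=\Lambda_{1,k-1}+\mu_k(\mathbf Z_k-\mathbf X_k),\qquad \Lambda_{2,k}=\Lambda_{2,k-1}+\mu_k(\mathbf E_k-\mathbf Y_k).
\end{aligned}
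$$

This is the exact scheme of [1], with zero initial multipliers and no cap. We fix an odd selection of each scalar proximal map. A run is **clean** if $(\mathbf X_k,\mathbf Y_k)\to(\mathbf Z_\star,\mathbf E_\star)$ and
$$\operatorname{rank}\mathbf X_k\le r,\qquad \operatorname{supp}\mathbf Y_k\subseteq\operatorname{supp}\mathbf E_\star\qquad\text{for all }k.$$

Define the thresholds
$$\vartheta_h(\mu)=\inf_{x>0}\Big\{\frac{h(x)}{\mu x}+\frac x2\Big\},\qquad t_k=\vartheta_f(\mu_k),\qquad \tau_k=\vartheta_g(\mu_k).$$
Assumption A1 is in force throughout. The other two involve constants $C,\kappa\ge1$.

**A1:** The functions $f,g:[0,\infty)\to[0,\infty)$ are concave, nondecreasing, zero at zero, and not identically zero.

**A2:** $Cd\le t_k/\tau_k\le1/(C\nu)$ for all $k$.

**A3:** $\sigma_1\le\kappa\sigma_r$, $\ \sigma_1\le\kappa t_0$, and $\|\mathbf E_\star\|_\infty\le\kappa\tau_0$.

The last two inequalities hold whenever $\mu_0$ is small enough.

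*Proposition 1:* Let $h$ be as in A1, and write $\vartheta=\vartheta_h(\mu)$.

1) Every minimizer $x$ of $h(|x|)+\frac\mu2(x-m)^2$ lies between $0$ and $m$, vanishes if $|m|<\vartheta$, and satisfies $|m-x|\le\vartheta$.

2) We have $0<\vartheta\le h'(0+)/\mu$ and $\sqrt\alpha\le\vartheta_h(\mu)/\vartheta_h(\alpha\mu)\le\alpha$.

3) The function $h_\lambda(x)=\lambda^2h(x/\lambda)$ has threshold $\lambda\vartheta$.

*Proof:* Let $m\ge0$. Monotonicity gives $0\le x\le m$. If $x>0$, comparison with $0$ gives $m\ge\vartheta$. Comparison with $x+u$, together with $h(x+u)-h(x)\le h(u)$, gives $m-x\le h(u)/(\mu u)+u/2$ for all $u>0$. This proves 1).

Positivity of $\vartheta$ follows from $h(x)/x\ge h(1)>0$ on $(0,1]$. Testing the infimum for $\vartheta_h(\alpha\mu)$ at $x/\sqrt\alpha$ gives the bound $\sqrt\alpha$. The remaining claims are immediate from the definition. ∎

Consequently, the shrinkage terms satisfy
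$$\mathbf V_k:=\mathbf M_k-\mathbf X_k,\quad \|\mathbf V_k\|\le t_k,\qquad \mathbf W_k:=\mathbf N_k-\mathbf Y_k,\quad\|\mathbf W_k\|_\infty\le\tau_k. \tag{2}$$
Write the singular value decomposition as $\mathbf M_k=\sum_i m_i\mathbf u_i\mathbf v_i^T$. Then $\mathbf X_k=\sum_{m_i\ge t_k}\psi_im_i\mathbf u_i\mathbf v_i^T$ with $\psi_i\in[0,1]$. With $\Xi_k=\sum_{m_i\ge t_k}(\psi_i/m_i)\mathbf v_i\mathbf u_i^T$ and $\Psi_k=\Xi_k\mathbf M_k$, we have
$$\mathbf X_k=\mathbf M_k\Psi_k=\mathbf M_k\Xi_k\mathbf M_k,\qquad\|\Xi_k\|\le1/t_k,\qquad\mathbf 0\preceq\Psi_k\preceq\mathbf I. \tag{3}$$

## III. Main Convergence Results

The analysis has four parts.

1) We eliminate the auxiliary and dual variables (Lemma 1).
2) We locate the zeros of the two resulting polynomials (Lemma 2).
3) We prove clean recovery (Theorem 1 and Proposition 2).
4) We prove failure beyond the critical speed (Theorem 2).

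Put $s=1-\zeta/\alpha$ and $\theta=q/\alpha$, and define
$$\pi(\zeta)=q+(1-\zeta)\big(1+q(1+q)s\big),\qquad\chi(\zeta)=(1+qs)^2-q^2s^2\zeta,$$
$$H=1-\pi/\chi,\qquad G=-\theta\zeta(1+\alpha-\zeta)/\chi.$$
Note that $H(0)=G(0)=0$. Let $R$ be the smallest modulus of a zero of the quadratic $\pi$. A tilde denotes the error: we subtract $\mathbf Z_\star$ from every $\mathbf X_k,\mathbf Z_k,\mathbf M_k$, and $\mathbf E_\star$ from every $\mathbf Y_k,\mathbf E_k,\mathbf N_k$.

*Lemma 1:* As formal series,
$$\tilde{\mathbf M}=H\tilde{\mathbf X}-\mathbf Z_\star+\Delta,\qquad\tilde{\mathbf N}=H\tilde{\mathbf Y}+GP_\Omega\tilde{\mathbf X}-(1-qsG)\mathbf E_\star, \tag{4}$$
where $\Delta=\zeta G\tilde{\mathbf Y}-(1+qs)G\mathbf E_\star+(\zeta-H)P_{\Omega^c}\tilde{\mathbf X}$.

*Proof:* Off $\Omega$, both multipliers and $\mathbf E_k,\mathbf N_k,\mathbf Y_k$ stay zero, and $\mathbf M_k=\mathbf X_{k-1}$. This is (4) there.

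On $\Omega$, put $\mathbf A_k=\Lambda_{1,k}/\mu_k$ and $\mathbf B_k=\Lambda_{2,k}/\mu_k$. The optimality conditions and dual updates give
$$\mathbf A=-q(\tilde{\mathbf Z}+\zeta\tilde{\mathbf E}-\mathbf E_\star),\quad\mathbf B=-q(\tilde{\mathbf Z}+\tilde{\mathbf E}),\quad\tilde{\mathbf Z}=\tilde{\mathbf X}+s\mathbf A,\quad\tilde{\mathbf E}=\tilde{\mathbf Y}+s\mathbf B.$$
With $\ell=1+qs(1-\zeta)$, the solution is
$$\chi\mathbf A=-q\big(\ell\tilde{\mathbf X}+\zeta\tilde{\mathbf Y}-(1+qs)\mathbf E_\star\big),\qquad\chi\mathbf B=-q\big(\tilde{\mathbf X}+\ell\tilde{\mathbf Y}+qs\mathbf E_\star\big).$$
Substitute this into
$$\tilde{\mathbf M}=\zeta\tilde{\mathbf X}+\zeta(s+1/\alpha)\mathbf A-\mathbf Z_\star,\qquad\tilde{\mathbf N}=\zeta\tilde{\mathbf Y}+\zeta(s+1/\alpha)\mathbf B-\mathbf E_\star.$$
Since $\zeta(s+1/\alpha)=1-s(1-\zeta)$ and $(1-\zeta)\chi+q\ell\,(1-s(1-\zeta))=\pi$, we obtain (4). ∎

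*Lemma 2:* Let $\Pi=\alpha(1+1/q)$ and $\beta>0$.

1) We have $R>1$. Moreover, $\beta<R$ if and only if $\pi(\beta)>0$ and $\beta^2<\Pi$, and $\beta>R$ if and only if $\pi(\beta)<0$ or $\beta^2>\Pi$. In particular, $R-\alpha$ has the sign of $\alpha^*(q)-\alpha$.

2) The polynomial $\chi$ has no zero with $|\zeta|\le\min\{R,\alpha\}$.

*Proof:* The zeros of $\pi$ have product $\Pi$, and $\pi>0$ on $(-\infty,1]$. Hence they are either conjugate with modulus $\sqrt\Pi$, or real with $1<R\le\sqrt\Pi\le\Pi/R$. Together with $\pi(\alpha)=1+q-\alpha$, this gives 1).

If $\chi(\zeta)=0$, then $s\neq0$, and $\omega=1+1/(qs)$ satisfies $\omega^2=\zeta$ and
$$\omega^3-\omega^2-\alpha\omega+\Pi=0.$$
This cubic changes sign on $(-\sqrt\Pi,0)$, so it has a zero $\omega_0$ there. If $\omega$ is not real, then $|\zeta|=\Pi/|\omega_0|>\sqrt\Pi\ge R$. If $\omega$ is real and $\zeta\le\alpha$, then $s>0$ and $\omega>1$. In that case $\pi(\zeta)=q-(1+\omega)(\omega+q)<0$, so $\zeta>R$. ∎

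*Theorem 1 (Clean Recovery):* Let $\sqrt\alpha\le\beta\le\alpha$ with $\beta<R$, and let $\kappa\ge1$. There are constants $C,K$, depending only on $q,\alpha,\beta,\kappa$ and at most polynomially on $\kappa$, with the following property. If A1–A3 hold, and $t_k\le\beta t_{k+1}$ and $\tau_k\le\beta\tau_{k+1}$ for all $k$, then the run is clean and
$$\|\mathbf X_k-\mathbf Z_\star\|_\infty\le\tau_k,\qquad\|\mathbf Y_k-\mathbf E_\star\|_\infty\le K\tau_k,\qquad\tau_k\le\tau_0\alpha^{-k/2}.$$
If $\alpha<\alpha^*(q)$, then $\beta=\alpha$ is admissible for every $f$ and $g$.

*Proof:* The last sentence and the bound on $\tau_k$ follow from Proposition 1 and Lemma 2.

For a scalar series $F$, put $|F|=\sum_j|F_j|\beta^j$. Call a positive sequence a *weight* if $a_j\le\beta a_{j+1}$. In any norm, if $\|\mathbf U_j\|\le a_j$ for $j\le k$, then $\|(F\mathbf U)_k\|\le|F|a_k$. When $F(0)=0$, only the indices $j<k$ are needed.

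By Lemma 2, the constant $\Gamma=\max\{|H|,|G|,1+|\chi/\pi|\}$ is finite. Put $\eta=1/(4\Gamma^2)$. We prove by induction that
$$\|\tilde{\mathbf X}_k\|_\infty\le\eta\tau_k,\qquad\|\mathbf P^\perp\mathbf M_k\|\le\eta t_k,\qquad\|\mathbf M_k\mathbf Q^\perp\|\le\eta t_k. \tag{5}$$
Assume (5) for all indices below $k$.

*Step 1: Support and coarse bounds.* Fix a position outside $\operatorname{supp}\mathbf E_\star$ and an index $j\le k$. If $\mathbf Y_0,\dots,\mathbf Y_{j-1}$ vanish there, then by (4) the entry of $\mathbf N_j$ has modulus at most $\Gamma\eta\tau_j<\tau_j$. So $\mathbf Y_j$ vanishes there too. Hence $\operatorname{supp}\mathbf Y_j\subseteq\operatorname{supp}\mathbf E_\star$ and $\operatorname{supp}\Delta_j\subseteq S$ for $j\le k$.

By (2) and (4),
$$\tilde{\mathbf Y}=\frac\chi\pi\big(GP_\Omega\tilde{\mathbf X}-(1-qsG)\mathbf E_\star-\mathbf W\big),\qquad\tilde{\mathbf X}=\frac\chi\pi(\Delta-\mathbf Z_\star-\mathbf V).$$
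We bound $\tilde{\mathbf Y}$, then $\Delta$, then $\tilde{\mathbf X}$, using A2, A3, and $\|\Delta_j\|\le d\|\Delta_j\|_\infty$. This gives a constant $K=K_0(q,\alpha,\beta)\kappa\geq1$, independent of $k$ and $C$, such that for $j\le k$
$$\|\tilde{\mathbf Y}_j\|_\infty,\ \|\Delta_j\|_\infty\le K\tau_j,\qquad\|\Delta_j\|\le Kt_j/C,\qquad\|\tilde{\mathbf X}_j\|,\ \|\tilde{\mathbf M}_j\|\le Kt_j. \tag{6}$$

*Step 2: The matrix $\Psi_j$ moves from $\mathbf 0$ to near $\mathbf Q$ in boundedly many steps.* Put $L=(K+1)/\eta$ and assume $C\ge2K$. Let $k_1$ be the first index with $t_j\le L\sigma_1$, and $k_2$ the first with $Lt_j\le\sigma_r$. By Proposition 1,
$$0\le k_2-k_1\le n_0:=\lceil2\log(L^2\kappa)/\log\alpha\rceil.$$
Let $j<k_1$ and $j\le k$. If all earlier $\mathbf X_i$ vanish, then (4) gives $\|\mathbf M_j\|\le(1+\Gamma)\sigma_1+Kt_j/C<t_j$. By induction, $\Psi_j=\mathbf 0$ for these $j$.

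For $k_2\le j<k$, (3), (5), and (6) give
$$\|\Psi_j\mathbf Q^\perp\|\le\eta,\qquad\sigma_r\|\mathbf Q(\mathbf I-\Psi_j)\|\le\|\mathbf Z_\star(\mathbf I-\Psi_j)\|\le\|\mathbf V_j\|+\|\tilde{\mathbf M}_j\|\le\eta\sigma_r.$$
Hence $\|\Psi_j-\mathbf Q\|\le2\eta$ for these $j$.

*Step 3: A stability estimate.* We claim that there is $K_1\geq1$, independent of $k$ and $C$, such that for every weight $a$ and all row vectors $\mathbf u_j,\mathbf b_j$,
$$\mathbf u_j=\sum_{i<j}H_{j-i}\mathbf u_i\Psi_i+\mathbf b_j,\quad\|\mathbf b_j\|\le a_j\quad(j\le k)\qquad\Longrightarrow\qquad\|\mathbf u_k\|\le K_1a_k. \tag{7}$$
Up to index $k_1$ we have $\mathbf u_j=\mathbf b_j$. Each later step multiplies the bound on $\|\mathbf u_j\|/a_j$ by at most $1+\Gamma$. Thus $\|\mathbf u_j\|\le K_2a_j$ for $j\le\min\{k,k_2\}$, where $K_2=(1+\Gamma)^{n_0}$.

Put $\bar u=\max_{j\le k}\|\mathbf u_j\|/a_j$ and $\mathbf c_j=\mathbf u_j(\Psi_j-\mathbf Q)$. Since $\|\Psi_j-\mathbf Q\|\le1$ always, Step 2 gives $\|\mathbf c_j\|\le(K_2+2\eta\bar u)a_j$ for $j<k$. Through degree $k$ we have $\mathbf u=H\mathbf u\mathbf Q+\mathbf b+H\mathbf c$, and therefore
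$$\mathbf u=(\mathbf b+H\mathbf c)\mathbf Q^\perp+\frac\chi\pi(\mathbf b+H\mathbf c)\mathbf Q.$$
So $\bar u\le\Gamma+\Gamma^2K_2+\bar u/2$, and (7) holds with $K_1=2\Gamma+2\Gamma^2K_2$.

*Step 4: The entrywise bound.* Since $\mathbf P^\perp\mathbf Z_\star=\mathbf 0$, (3) and (4) show that $\mathbf u_j=\mathbf y^T\mathbf P^\perp\mathbf M_j$ satisfies the recursion in (7) with $\mathbf b_j=\mathbf y^T\mathbf P^\perp\Delta_j$, for any fixed vector $\mathbf y$. Taking all unit vectors gives
$$\|\mathbf P^\perp\mathbf M_k\|\le K_1Kt_k/C.$$

The sequence $\rho_j=\sqrt{t_j\tau_j/C}$ is a weight, and A2 gives $\sqrt d\,\tau_j\le\rho_j$ and $\sqrt\nu\,t_j\le\rho_j$. If $\mathbf y$ is a coordinate vector, then
$$\|\mathbf b_j\|\le\sqrt d\,\|\Delta_j\|_\infty+\sqrt\nu\,\|\Delta_j\|\le2K\rho_j.$$
Hence the rows of $\mathbf P^\perp\mathbf M_k$ and of $\mathbf P^\perp\mathbf X_k$ have norm at most $2K_1K\rho_k$. Transposing the argument gives the same bounds for $\|\mathbf M_k\mathbf Q^\perp\|$ and for the columns of $\mathbf M_k\mathbf Q^\perp$ and $\mathbf X_k\mathbf Q^\perp$. Now
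$$\tilde{\mathbf X}_k=\mathbf P\tilde{\mathbf X}_k\mathbf Q+\mathbf P^\perp\mathbf X_k\mathbf Q+\mathbf P\mathbf X_k\mathbf Q^\perp+(\mathbf P^\perp\mathbf M_k)\,\Xi_k\,(\mathbf M_k\mathbf Q^\perp),$$
so
$$\|\tilde{\mathbf X}_k\|_\infty\le K\nu t_k+4K_1K\sqrt\nu\,\rho_k+4K_1^2K^2\rho_k^2/t_k\le9K_1^2K^2\tau_k/C.$$
The choice $C=9K_1^2K^2/\eta$ closes the induction. It is polynomially bounded in $\kappa$ because $n_0=O(1+\log\kappa)$.

Finally, $\sigma_{r+1}(\mathbf M_k)\le\|\mathbf P^\perp\mathbf M_k\|<t_k$, so $\operatorname{rank}\mathbf X_k\le r$. ∎

*Remark 1:* The bounds also apply to a capped run until the first cap is reached. For fixed $q,\alpha,\kappa$, Assumption A2 permits $d$ of order $1/\nu$, which is the order at which identifiability fails [9].

*Proposition 2:* Let $\beta=\alpha<1+q$. Suppose that $q\le3/5$, or that $q\le1$ and $\alpha\le1.3$. Then Theorem 1 holds without the condition $\sigma_1\le\kappa\sigma_r$.

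*Proof:* That condition was used only to obtain (7), which we now prove directly. Put $\varepsilon=\alpha-1$. On $|\zeta|=\alpha$ we have $s+\bar s=|s|^2=:w$, and expansion gives
$$2\operatorname{Re}(\pi\bar\chi)=2(q-\varepsilon)+c_1w+c_2w^2+\alpha q^2(1+q)^2w^3,$$
where
$$c_1=1+2q+\varepsilon(1-q-7q^2-2q^3)-2\varepsilon^2q^2,$$
$$c_2=\alpha q(1+q-q^2)+\varepsilon q^2\big(\varepsilon(1+q+q^2)-q\big).$$
For $q\le1$, we have $c_2\ge\alpha q-\varepsilon q^3>0$. If also $\varepsilon\le0.3$, then $c_1\ge1-0.88q>0$. If $q\le3/5$, then $c_1$ is concave in $\varepsilon$, positive at $\varepsilon=0$, and at least $1-q$ at $\varepsilon=q$.

By continuity, there are $\rho>\alpha$ and $c>0$ such that $H$ is analytic on $|\zeta|\le\rho$ and $\operatorname{Re}(1-H)\ge c$ on $|\zeta|=\rho$.

In (7), put $\mathbf x_j=\mathbf u_j\Psi_j$. Then $\langle\mathbf x_j,\mathbf u_j-\mathbf x_j\rangle\ge0$ and $\mathbf u-\mathbf x=\mathbf b-(1-H)\mathbf x$. Apply Parseval's identity to $\mathbf x$ truncated at any $l\le k$:
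$$c\sum_{j\le l}\rho^{2j}\|\mathbf x_j\|^2\le\sum_{j\le l}\rho^{2j}\langle\mathbf x_j,((1-H)\mathbf x)_j\rangle\le\sum_{j\le l}\rho^{2j}\langle\mathbf x_j,\mathbf b_j\rangle.$$
The Cauchy–Schwarz inequality gives $\|\mathbf x_l\|\le c^{-1}(1-\alpha^2/\rho^2)^{-1/2}a_l$. Since $\mathbf u=H\mathbf x+\mathbf b$, (7) follows. ∎

*Theorem 2 (Failure Beyond the Critical Speed):* Let all entries be observed, and let $\mathbf E_\star=\mathbf 0$.

1) Suppose that $R<\beta\le\alpha$ and $t_k,\tau_k=O(\beta^{-k})$. If $\sigma_1>\sum_kt_kR^k$, then some $\mathbf Y_k$ is nonzero.

In the next two parts, let $g'(0+)<\infty$, $\alpha>\alpha^*(q)$, and $\mathbf Z_\star=a\mathbf J$ with $a>0$.

2) Let $\alpha<1+q$. There is $C'=C'(q,\alpha,g,\mu_0)$ such that, if $na>\sum_kt_kR^k$ and $t_k/\tau_k\le n/C'$ for all $k$, then $\mathbf Y_k$ has full support for infinitely many $k$.

3) Let $\alpha\ge1+q$. For every $f,n,a,\mu_0$, there is $e>0$ such that $\mathbf X_k\to(a-e)\mathbf J$ and $\mathbf Y_k\to e\mathbf J$.

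*Proof:* Put $\mathbf F_k=\mathbf Z_\star-\mathbf Z_k$. The dual updates give $\mathbf Z_k=\mathbf Z_{k-1}-\mathbf V_k+\mathbf A_k$ and $\mathbf E_k=\mathbf E_{k-1}-\mathbf W_k+\mathbf B_k$. Hence, for $k\geq0$,
$$(1+q)\mathbf F_k=\mathbf F_{k-1}+q\mathbf E_{k-1}+\mathbf V_k,\qquad(1+q)\mathbf E_k=\mathbf E_{k-1}+q\mathbf F_k-\mathbf W_k. \tag{8}$$
Also $\mathbf M_0=\mathbf N_0=\mathbf 0$, and for $k\ge1$,
$$\mathbf M_k=\mathbf Z_\star-(1-\theta)\mathbf F_{k-1}-\theta\mathbf E_{k-2},\qquad\mathbf N_k=(1-\theta)\mathbf E_{k-1}+\theta\mathbf F_{k-1}. \tag{9}$$
Solve (8) for the series $\mathbf F,\mathbf E$, using $\mathbf F_{-1}=\mathbf Z_\star$, and substitute into $\mathbf N=\mathbf W+\mathbf Y$. This yields
$$\pi\mathbf W+(1-\zeta)\big((1+q)^2-\zeta\big)\mathbf Y=\theta\zeta(1+\alpha-\zeta)(\mathbf V+\mathbf Z_\star). \tag{10}$$

*Part 1).* By (2), the series $\mathbf V$ and $\mathbf W$ converge for $|\zeta|<\beta$. If $\mathbf Y=\mathbf 0$, evaluate (10) at a zero $\zeta_0$ of $\pi$ with $|\zeta_0|=R$. We get $\mathbf Z_\star=-\mathbf V(\zeta_0)$, so $\sigma_1\le\sum_kt_kR^k$.

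In the remaining parts, all iterates are multiples of $\mathbf J$. Let $\delta_k,e_k,v_k,w_k,y_k$ be the entries of $\mathbf F_k,\mathbf E_k,\mathbf V_k,\mathbf W_k,\mathbf Y_k$. By Proposition 1,
$$|v_k|\le t_k/n,\qquad|w_k|\le\tau_k,\qquad\tau_0\alpha^{-k}\le\tau_k\le g'(0+)\mu_0^{-1}\alpha^{-k}.$$

*Part 2).* Here $\pi(\alpha)>0$ and $\Pi<\alpha^2$, so both zeros of $\pi=\pi_0+\pi_1\zeta+\pi_2\zeta^2$ have modulus below $\alpha$. By 1), some $y_j$ is nonzero. Suppose that $j$ is the last such index. Then $j\ge1$.

For $i\ge j$, put $\hat w_i=w_i+y_i/\pi_2$. The coefficient of $\zeta^{i+2}$ in (10) gives
$$\pi_2\hat w_i+\pi_1\hat w_{i+1}+\pi_0\hat w_{i+2}=\theta\big((1+\alpha)v_{i+1}-v_i\big)=O(\alpha^{-i}/C').$$
Run this recursion backward. Its companion matrix has the zeros of $\pi$ as eigenvalues, and $\hat w_i=O(\alpha^{-i})$, so the terminal term vanishes in the limit. Therefore $\hat w_j=O(\alpha^{-j}/C')$, with a constant depending only on $q,\alpha,g,\mu_0$.

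On the other hand, $w_jy_j\geq0$ and $|w_j+y_j|\ge\tau_j$. Thus $|\hat w_j|\ge\min\{1,1/\pi_2\}\tau_0\alpha^{-j}$, which is a contradiction for large $C'$.

*Part 3).* Now $\theta\le q/(1+q)$. We show by induction that $0\le\delta_k,e_k\le a$ and $v_k,w_k\ge0$. Initially,
$$\delta_{-1}=a,\quad e_{-1}=v_0=w_0=0,\quad\delta_0=a/(1+q),\quad e_0=qa/(1+q)^2.$$
At step $k\ge1$, the entries in (9) are nonnegative, and $v_k,w_k$ lie between zero and these entries. Then (8) gives the lower bounds
$$(1+q)\delta_k\ge\delta_{k-1}+qe_{k-1},\qquad(1+q)e_k\ge\theta(e_{k-1}-\delta_{k-1})+q\delta_k\ge(1+q)\theta e_{k-1}. \tag{11}$$
Using $(1+q)e_{k-1}\le e_{k-2}+q\delta_{k-1}$, we also get
$$
\begin{aligned}
(1+q)\delta_k&\le a+\theta(\delta_{k-1}-e_{k-2})+qe_{k-1}\\
&\le a+\Big(\theta+\frac{q^2}{1+q}\Big)\delta_{k-1}+\Big(\frac q{1+q}-\theta\Big)e_{k-2}\le(1+q)a.
\end{aligned}
$$
Then $e_k\le a$ by (8), and the induction is complete.

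Put $c_k=\delta_k+(1+q)e_k$. By (11), $c_k\ge\delta_0(1+q)^{-k}+e_0(q/\alpha)^k$. The hypotheses force $\alpha>1+q$ or $q>1$, so $\alpha^kc_k\to\infty$. Adding the equations in (8) gives $c_k-c_{k-1}=v_k-w_k$. Hence $c_k$ converges, and for large $k$,
$$c_\infty\ge c_k-\sum_{j>k}\tau_j>0.$$
Finally, (8) gives $(1+q)^2(\delta_k-e_k)=\delta_{k-1}-e_{k-1}+v_k+(1+q)w_k$, so $\delta_k-e_k\to0$. Both sequences therefore tend to $e=c_\infty/(2+q)$. The claim follows from (2) and (9). ∎

## IV. Concrete Penalties

Fix $g$ and take $f=g_\lambda=\lambda^2g(\cdot/\lambda)$. For $L_1$, MCP, and SCAD, this is the usual regularization weight $\lambda$, with a common shape parameter. By Proposition 1, $t_k=\lambda\tau_k$, so A2 reads
$$Cd\le\lambda\le1/(C\nu).$$
Call $\alpha$ **safe** for $g$ and $q$ if for every $\kappa$ there is a $C$ such that all runs satisfying A2 and A3 are clean.

*Theorem 3 (Critical Factors):*

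1) If $g'(0+)<\infty$, then $\alpha$ is safe when $\alpha<\alpha^*(q)$ and unsafe when $\alpha>\alpha^*(q)$. In the first case, the errors are $O(\alpha^{-k})$.

2) Let $g(x)=x^p$ with $0<p<1$, and put $\beta=\alpha^{1/(2-p)}$. Then $\alpha$ is safe if
$$(\beta-1)\big[1+q(1+q)(1-\beta^{p-1})\big]<q\qquad\text{and}\qquad\beta^p<1+1/q, \tag{12}$$
and unsafe if either inequality is strictly reversed.

*Proof:* In 1), take $\beta=\alpha$. In 2), scaling gives $\tau_k=\tau_0\beta^{-k}$. By Lemma 2, the stated conditions are exactly $\beta<R$ and $\beta>R$. Theorem 1 settles the first case.

In the second case, fix $\mu_0$ and put $\kappa=2\sum_k\tau_kR^k/\tau_0$. Given $C$, take $\lambda=C$, $n\ge C^2$, and the fully observed, uncorrupted matrix $\mathbf Z_\star=\kappa t_0\mathbf J/n$. Then A2 and A3 hold with $d=1$ and $\nu=1/n$. The run is not clean, by part 1) of Theorem 2. ∎

The left sides of (12) increase with $\alpha$, so they define a single critical factor. It is about $2.19$ for $p=1/2$ and $q=1$. For MCP and SCAD, the value $\alpha=1.1$ used in [1] is safe for $0.1<q<10$, and unsafe for $q<0.1$ or $q>10$.

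The counterexample in this proof starts with $t_0<\sigma_1$. A smaller $\mu_0$ does not restore the guarantee, as the next result shows.

*Proposition 3:* Let $g$ be $L_1$, MCP, or SCAD, and let $\alpha>\alpha^*(q)$. Fix any $\lambda$ and $\mu_0$, and a compact interval $I\subset(0,\infty)$ of positive length near which $f$ is affine. Let $\mathbf E_\star=\mathbf 0$, with only the diagonal missing. For every sufficiently large $n$, there is $\sigma\in I$ such that the run on $\mathbf Z_\star=\sigma\mathbf J/n$ is not clean.

*Proof:* Put $\epsilon=1/n$, and suppose that the run is clean for all $\sigma\in I$. Then $\mathbf Y=\mathbf 0$. By induction, $\mathbf M_k$ is a combination of $\mathbf I$ and $\mathbf J$, and the rank bound forces $\mathbf X_k=x_k\mathbf J/n$. Let $m_k=x_k+v_k$ be the eigenvalue of $\mathbf M_k$ on the all-ones vector. By (4), with $H_\epsilon=(1-\epsilon)H+\epsilon\zeta$,
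$$m=H_\epsilon x+\sigma(1-\epsilon)\frac{\zeta-H}{1-\zeta}. \tag{13}$$
Equivalently, $\pi_\epsilon\tilde x=-\chi(v+\sigma)$, where $\pi_\epsilon=(1-\epsilon)\pi+\epsilon(1-\zeta)\chi$.

As $n\to\infty$, the polynomial $\pi_\epsilon$ has a zero $\zeta_\epsilon$ tending to a zero $\zeta_0$ of $\pi$ with $|\zeta_0|=R<\alpha$. The observed entries of $\mathbf N$ equal $G\tilde x/n$, and their coefficients are bounded by $\tau_k$. We may therefore evaluate $\pi_\epsilon\,(G\tilde x)=\theta\zeta(1+\alpha-\zeta)(v+\sigma)$ at $\zeta_\epsilon$:
$$\sigma+\sum_kv_k\zeta_\epsilon^k=0\qquad(\sigma\in I). \tag{14}$$

Since $R>1$, the functions $\chi/\pi_\epsilon$ are uniformly bounded on a disc of radius greater than one for large $n$. Since also $|v_k|\le t_k$, we have $x_k\to\sigma$ uniformly in such $n$ and in $\sigma\in I$. Hence there is $k_0$, independent of $n$, such that $v_k=f'(x_k)/\mu_k$ does not depend on $\sigma$ for $k\ge k_0$.

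The first $k_0$ proximal maps are piecewise affine with finitely many pieces. So on some subinterval of $I$, each $v_k$ with $k<k_0$ is affine in $\sigma$. By (13), its slope is a polynomial $p_k(\epsilon)$ with $p_k(1)=0$. These polynomials are determined by the slopes of the pieces, so they come from a finite list independent of $n$. Differentiating (14) gives
$$1+\sum_{k<k_0}p_k(\epsilon)\zeta_\epsilon^k=0.$$

Put $\phi=\pi/(\pi-(1-\zeta)\chi)$. Lemma 2 gives $(1-\zeta_0)\chi(\zeta_0)\neq0$, so $\epsilon=\phi(\zeta_\epsilon)$ for large $n$. Thus $\zeta_\epsilon$ is a zero of the rational function $1+\sum_{k<k_0}p_k(\phi(\zeta))\zeta^k$. This function equals $1$ at $\zeta=1$, because $\phi(1)=1$, so it has finitely many zeros. Only finitely many $n$ are therefore possible. ∎

## V. Conclusion

For the ADMM with two dual variables, the ratio $q=\gamma/\mu$ determines how fast the penalties may grow. Under A1–A3, growth below $1+\min\{q,1/q\}$ recovers the ground truth linearly and without false outliers. This bound is sharp for $L_1$, MCP, and SCAD, and (12) gives the sharp bound for $L_p$.

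We have not decided the critical value itself, or whether the dependence on the condition number is needed outside the range of Proposition 2. For $1+1/q<\alpha<1+q$, we have shown that clean recovery fails, but the iterates might still converge to the ground truth in norm.
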